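# Fusion Learning With Coverage for All but *s* Individuals: Near-Optimal Confidence Sets and the Role of Cliques

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Individualized fusion learning improves the inference for one study by borrowing from similar studies. This article asks how many individuals must lose their frequentist guarantee so that the others can gain. A procedure for $K$ independent studies is called $s$-valid if, at every configuration of the parameters, at most $s$ individuals have less than nominal coverage. For any model whose densities have approximate rank $D$, we construct a procedure that is $s$-valid in finite samples, with no prior and no separation condition. At every population satisfying a tail condition, its sets are nearly as small as those of the best procedure tailored to that population, when the latter must keep slightly higher coverage and a budget smaller by a factor of order $D^2\log K$. This factor is polylogarithmic for normal means and for exponential families with compact parameter sets.

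We then compute the trade-off for unit-variance normal studies and bounded populations. A budget $s=o(\sqrt K)$ gains nothing asymptotically over $s=0$. Finitely many exact cliques give length of order $K^{1/4}s^{-1/2}$ for $\sqrt K\le s\le cK$. For a density bounded below on a support of finitely many intervals, the limiting length is given exactly through the Green function of the support. Finally, cliques are necessary in this model: a nonvanishing gain with budget $K^{1-\gamma}$ forces almost all of the population into a few short intervals.

**KEYWORDS:** Borrowing strength; Clique; Empirical Bayes; Fusion learning; Individualized inference; Moment problem.

## 1. Introduction

Fusion learning combines the findings of separate studies. Its individualized form, the *i*Fusion of Shen, Liu, and Xie (2019), seeks a better inference for one particular study. It combines that study's confidence distribution with those of its *clique*, the studies with nearly the same parameter. If the clique is separated from the other studies, the result is asymptotically valid and as efficient as an oracle that knows the clique. The attraction is that the guarantee belongs to the individual and needs no prior.

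Separation cannot be confirmed from the data, and without it two familiar options remain. Suppose that study $k$ reports $X_k\sim N(\theta_k,1)$. One may insist on 95% coverage for every individual at every configuration. The expected length then cannot fall below 3.33, against 3.92 without borrowing, however many studies agree (Pratt 1961). Alternatively, one may ask only for coverage on average over individuals, as in empirical Bayes. Many individuals are then unprotected: if the $\theta_k$'s are standard normal, even the exact Bayes interval undercovers about 26% of them.

This article studies the range between these options. We allow at most $s$ undercovered individuals at each configuration and ask for the smallest confidence sets. There are three main findings.

(i) *One procedure is nearly optimal across populations and budgets.* Under a rank condition on the model, it is $s$-valid in finite samples, even with one observation per study (Theorem 1). For populations satisfying a tail condition, it competes with procedures that know the population, up to an explicit loss in budget, level, and size (Theorem 2). The optimum is governed by one function: the size of the largest clique that could sit at a given point without being noticed.

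(ii) *The trade-off can be computed.* For unit-variance normal studies and bounded populations, gains over $s=0$ begin at $s\asymp\sqrt K$ when there are finitely many exact cliques. For a density bounded below on finitely many intervals, they begin only at $s=K^{1-c/\log\log K}$. We give the optimal order in the first case, the exact limit in the second, and the critical exponent for approximate cliques (Theorem 3).

(iii) *Cliques are necessary.* In the same model, a nonvanishing gain with $s=K^{1-\gamma}$ requires the population to consist essentially of a few tight groups (Theorem 4). For binomial studies of fixed size, there is an exact dichotomy in the number of cliques (Theorem 5).

Several lines of work are close to ours. Pratt (1963) found the shortest individually valid sets under a known prior. Yu and Hoff (2018) kept exact coverage while estimating a parametric prior from the other studies, which is the case $s=0$, and we use their leave-one-out device. Average coverage is treated by Morris (1983), Armstrong, Kolesár, and Plagborg-Møller (2022), and Xie (2026). Meng and Li (2026) study honest transfer under bounds on the source biases, and Nishi and Okui (2026) study unit-specific inference in a latent group model. Kotekal and Gao (2025) give minimax rates for estimating a value shared by most of the means. Coverage at all but a fraction of points was proposed for regression bands by Hall and Horowitz (2013), and fourth-root rates for honest inference go back to Li (1989). Our screening step optimizes over a confidence set for a mixture distribution, as do Ignatiadis and Wager (2022). To our knowledge, the optimal size for a given number of undercovered individuals has not been determined before.

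Section 2 states the problem and the procedure, and Section 3 gives the theory. Section 4 treats heterogeneous designs. The general procedure is expensive to compute, so Section 5 gives a fast screen for normal studies. Section 6 concludes. Proofs are in Appendix A.

## 2. Methodology

### 2.1. Individual Validity and Expected Size

The data $X_1,\dots,X_K$ are independent, and $X_k$ has density $p_{\theta_k}$ with respect to a $\sigma$-finite measure. We assume that $p_\theta(x)$ is jointly measurable and that points of the parameter space $\Theta$ are measurable. The quantity of interest is $\psi(\theta)$, and sets of its values are measured by a $\sigma$-finite measure $\nu$. Fix $\alpha\in(0,1)$ and $K>1/\alpha$.

A *procedure* $C$ gives each individual a possibly randomized set $C_i$. It is specified by jointly measurable probabilities $\varphi_i(y;X_1,\dots,X_K)$ that $y\in C_i$.

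**Definition 1.** For $s\ge0$, a procedure is *$s$-valid* at error level $\alpha$ if, for every $\boldsymbol\theta\in\Theta^K$,
$$\#\{i:\ P_{\boldsymbol\theta}(\psi(\theta_i)\in C_i)<1-\alpha\}\le s.$$

To compare sizes, let the $\theta_k$'s be drawn independently from a *population* $G$, and write $f_G=\int p_\theta\,dG(\theta)$. The population plays no part in validity. Put
$$L(C,G)=\frac1K\sum_{i=1}^K E\,\nu(C_i),\qquad L^*(G,s,\alpha)=\inf\{L(C,G): C\text{ is $s$-valid at }\alpha\}.$$
Procedures in this infimum may depend on $G$.

A *single-study rule* is an inclusion probability $\kappa(y;x)$, with size $S_\kappa(x)=\int\kappa(y;x)\,\nu(dy)$. For a density $f$ and a set $A\subseteq\Theta$, let
$$\mathcal L(f,A,\alpha)=\inf\Big\{\int S_\kappa f:\ E_t\,\kappa(\psi(t);X)\ge1-\alpha\ \text{ for all }t\in A\Big\}.\tag{1}$$
When $\psi(\theta)=\theta$ and $A$ is measurable, Fubini's theorem and the Neyman–Pearson lemma give Pratt's formula
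$$\mathcal L(f_G,A,\alpha)=\int_A\beta_G(t,\alpha)\,\nu(dt).\tag{2}$$
Here $\beta_G(t,\alpha)$ is the Type II error of the most powerful level-$\alpha$ test of $p_t$ against $f_G$. The optimum without exceptions is
$$L_0(G)=\mathcal L(f_G,\Theta,\alpha)=L^*(G,0,\alpha);$$
see Section A.3. We say that there is *no gain* if $L^*(G,s,\alpha)=L_0(G)-o(1)$ as $K\to\infty$.

### 2.2. Fusion by Screening Parameter Values

Given a subset $\mathcal X_0$ of the sample space, let $\bar f$ be the density obtained from $f$ by merging all outcomes outside $\mathcal X_0$ into one point.

**Condition (R).** There are a set $\mathcal X_0$ and a linear space $\mathcal H$ of dimension $D\ge1$ such that every $\bar p_\theta$ is within $L^1$ distance $1/K$ of $\mathcal H$.

For a finite sample space, $D$ is the number of outcomes. For a $p$-parameter exponential family, with $\Theta$ a compact subset of the interior of the natural parameter space, $D=O(\log^pK)$. Neither case needs merging. For $N(\theta,1)$ with $\Theta=\mathbb R$, we take $\mathcal X_0=[-\log K,\log K]$ and $D=O(\log^2K)$. These facts are verified in Section A.1.

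Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\bar h(f,g)=h(\bar f,\bar g)$, and
$$r=10\sqrt{D\log(5K)/K}.$$
Under (R), there is a set $\mathcal N$ of at most $(5K)^D$ mixture densities such that every $\bar f_G$ is within $L^1$ distance $4/K$ of $\bar g$ for some $g\in\mathcal N$. Let $\mathcal U$ consist of the functions $(\bar g-\bar g')/(\bar g+\bar g')$ for $g,g'\in\mathcal N$, with $0/0=0$.

Assume that $\nu$ has finite total mass $|\nu|$. The procedure $\hat C$ treats individual $i$ in three steps.

*Step (i). Summarize the other studies.* Let $\hat g_i$ minimize, over $g\in\mathcal N$,
$$Q(g)=\max_{u\in\mathcal U}\Big\{\frac1{K-1}\sum_{k\ne i}u(X_k)-\int\Big(u+\frac{u^2}4\Big)\bar g\Big\}.$$

*Step (ii). Keep the values at which a clique could be present.* These form the set $A(\hat g_i)$, where
$$A(g)=\Big\{t:\ \text{some }G'\text{ has }G'\{t\}\ge\frac{s}{(D+1)K}\text{ and }\bar h(f_{G'},g)\le2r\Big\}.$$

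*Step (iii). Infer.* For each $g\in\mathcal N$, fix a feasible rule $\kappa_g$ that attains $\mathcal L(g,A(g),\alpha-1/K)$ to within $|\nu|/K$. Apply $\kappa_{\hat g_i}$ to $X_i$.

The procedure screens parameter values and never decides which studies belong to a clique. This is why it needs no separation.

## 3. Theoretical Properties

Step (i) is a density estimator built from robust tests, in the manner of Birgé (2006) and Baraud (2011).

**Lemma 1.** Assume (R). If the $X_k$, $k\neq i$, are independent and the average of their densities is a mixture $f$, then $P\{\bar h(\hat g_i,f)\le r\}\ge1-1/K$.

**Theorem 1 (Validity).** Assume (R) and $|\nu|<\infty$. For every $s\ge0$, $\hat C$ is $s$-valid at $\alpha$. Moreover, every individual whose parameter is shared by at least $s/(D+1)$ studies has coverage at least $1-\alpha$, wherever the other parameters lie.

To describe efficiency, define the *undetectable clique size*
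$$m_G(t)=K\sup\big\{G'\{t\}:\ h^2(f_{G'},f_G)\le1/K\big\}.\tag{3}$$
It counts the individuals that could have parameter $t$ while the $K$ studies still look like a sample from $f_G$. The next theorem shows that, up to the stated factors, an optimal procedure protects exactly the values at which this count exceeds the budget.

**Theorem 2 (Near-optimality at each population).**

(i) In any model, for every $G$, $s\ge0$, and $0<\varepsilon<(1-\alpha)/2$,
$$L^*(G,s,\alpha)\ge\mathcal L\big(f_G,\{m_G\ge s/\varepsilon^3\},\alpha+2\varepsilon\big).$$

(ii) Assume (R) and $|\nu|<\infty$, and put $\lambda=2800D(D+1)\log(5K)$. For every $G$ with $\int_{\mathcal X_0^c}f_G\le1/K$,
$$L(\hat C,G)^{1/2}\le\mathcal L\big(f_G,\{m_G\ge s/\lambda\},\alpha-1/K\big)^{1/2}+5r|\nu|^{1/2}.$$

(iii) Under the assumptions of (ii), for $1/K\le\varepsilon<\alpha/3$,
$$L(\hat C,G)^{1/2}\le L^*\big(G,\varepsilon^3s/\lambda,\alpha-3\varepsilon\big)^{1/2}+5r|\nu|^{1/2}.$$

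The population may depend on $K$, so nearly tied cliques are included. The tail condition is vacuous when no outcomes are merged. At $s=0$, the theorem gives a nonparametric version of the Yu–Hoff intervals that competes with every individually valid procedure.

We next consider the *normal model*: $X_k\sim N(\theta_k,1)$, $\Theta=\mathbb R$, $\psi(\theta)=\theta$, and $\nu$ is length. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. We run $\hat C$ with $\nu$ restricted to $[-\log K,\log K]$, and include a value $y$ outside that interval when $|y-X_i|\le z_{\alpha/2}$. Theorem 1 remains true on all of $\mathbb R^K$, and the added length is $O(1/K)$ for populations on a fixed bounded set.

For a finite union $E$ of nondegenerate compact intervals, put
$$V_E(t)=\sup\Big\{\frac{\log|P(t)|}{k}:\ k\ge1,\ P\text{ a real polynomial of degree}\le k,\ \max_E|P|\le1\Big\}.$$
This is the Green function of $\mathbb C\setminus E$ with pole at infinity (Ransford 1995, chap. 5). On $\mathbb R$ it is continuous, vanishes on $E$, tends to infinity, and takes each positive value finitely often. For $E=[-B,B]$, the set $\{V_E\le c\}$ is $[-B\cosh c,B\cosh c]$. Write
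$$\ell=\log K/\log\log K.$$

**Theorem 3 (The trade-off for normal studies).** In the normal model, fix $\alpha$ and $B$. Let $G$ be supported in $[-B,B]$, write $L^*=L^*(G,s,\alpha)$, and let $K\to\infty$.

(i) If $s=o(\sqrt K)$, there is no gain, uniformly in $G$.

(ii) If $G$ is fixed and has finite support, there are constants $c,C>0$, depending on $G$ and $\alpha$, such that
$$cK^{1/4}s^{-1/2}\le L^*\le CK^{1/4}s^{-1/2}\qquad\text{for }\sqrt K\le s\le cK.$$

(iii) Let $G$ be fixed, with support $E$ as above and a density bounded below on $E$. If $\log(K/s)/\ell\to c\in(0,\infty]$, then
$$L^*\longrightarrow\int_{\{V_E\le c\}}\beta_G(t,\alpha)\,dt.$$

(iv) Let $G$ be a fixed law as in (iii), rescaled by $(\log K)^{-a}$ with $a>0$. Let $s=K^{1-\gamma}$ with $0<\gamma<1$. There is no gain if $\gamma>a/(1+2a)$, and $L^*\to0$ if $\gamma<a/(1+2a)$.

Without knowing $G$, the procedure $\hat C$ has length $L^*+o(1)$ in (i), (iii), and both cases of (iv). It has length $O(L^*\log^{5/2}K)$ in (ii).

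When all the parameters coincide, the oracle interval has length of order $K^{-1/2}$. By (ii), a procedure that achieves this must undercover a fixed fraction of the individuals at some other configuration. Lengths tending to zero are nevertheless available as soon as $s/\sqrt K\to\infty$.

Parts (ii) and (iv) show that cliques permit gains when the undercovered fraction is polynomially small. The following converse assumes no structure on the bounded population.

**Theorem 4 (Necessity of cliques).** In the normal model, fix $\alpha$, $B$, $\eta>0$, and $\gamma\in(0,1)$. There are constants $C$ and $K_0$ with the following property. If $K\ge K_0$, $G$ is supported in $[-B,B]$, and
$$L^*(G,K^{1-\gamma},\alpha)\le L_0(G)-\eta,$$
then some union of at most $2\ell+1$ intervals, of total length at most $C(\log K)^{-\gamma/4}$, has $G$-probability at least $1-CK^{-\gamma/2}$.

By Theorem 3(iv), a power of $\log K$ is the right scale for this length. For small discrete studies, the conclusion is sharper.

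**Theorem 5 (Binomial studies).** Let $X_k\sim\mathrm{Bin}(n,\theta_k)$ with $n$ fixed, $\Theta=[0,1]$, $\psi(\theta)=\theta$, and $\nu$ length. Let $G$ be a fixed law on $(0,1)$.

(i) If $G$ is concentrated on at most $n/2$ points, then $L^*(G,s,\alpha)=O(K^{1/4}s^{-1/2})$, uniformly in $s>0$.

(ii) Otherwise, there is no gain for any $s=o(K)$, and $L_0(G)>0$.

Shen, Liu, and Xie (2019, sec. 8) left bounded study sizes open and expected that many individuals near the target would be needed. Theorem 5 shows that, for individual coverage, having many neighbors is not enough.

## 4. Extension to Heterogeneous Model Designs

Theorems 1 and 2 do not assume that $\theta$ is identifiable or that $\psi$ is one-to-one. They therefore allow nuisance parameters and designs that estimate only part of $\theta$. If the studies use finitely many designs or sample sizes, append the design label to both $\theta_k$ and $X_k$. Condition (R) then holds with $D$ at most the sum of the ranks of the designs.

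Corollary 1 of Shen, Liu, and Xie (2019) observes that sharing one parameter can improve the inference for another that is not shared. We can determine the budget that this improvement needs. Let $X_k$ be bivariate normal with mean $(\psi_k,\xi_k)\in\mathbb R^2$, unit variances, and known correlation $\varrho\in(-1,1)$. The quantity of interest is $\psi_k$, and values with $|y|>\log K$ are handled as in Section 3.

**Corollary 1.** Let $G$ be fixed and have bounded support, with $\xi=\xi_0$ almost surely.

(i) If $s\ge\sqrt K\log^{10}K$, then $\limsup L(\hat C,G)\le2z_{\alpha/2}\sqrt{1-\varrho^2}$, the usual length when $\xi_0$ is known.

(ii) If $s=o(\sqrt K)$, then $\liminf L^*(G,s,\alpha)\ge2\int_0^\infty\Phi(z_\alpha-v)\,dv$, whatever the value of $\varrho$.

At $\alpha=0.05$, the bound in (ii) is 3.33, whereas the length in (i) tends to zero as $|\varrho|\to1$.

## 5. A Scalable Algorithm for Normal Studies

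Let $X_k\sim N(\theta_k,\sigma_k^2)$ with known $\sigma_k\le1$, so that the input is the collection of normal confidence distributions. The screen below is the spectral estimator of Capon (1969), applied to a deconvolved characteristic function. Lasserre and Pauwels (2019) use the corresponding Christoffel function to infer a support from noiseless data.

Choose an integer $d\ge1$ and $\omega>0$. Put $v(t)=(e^{\mathrm ij\omega t})_{|j|\le d}$ and $b=2\sqrt{K\log(8dK)}$.

1. Form the matrices
$$\hat T_{jl}=\sum_{k=1}^K e^{\mathrm i(j-l)\omega X_k+(j-l)^2\omega^2\sigma_k^2/2},\qquad W=(2d+1)\,b\,\mathrm{diag}(e^{2j^2\omega^2}).$$
2. Set $\hat A=\{t:\ s\,v(t)^*(\hat T+2W)^{-1}v(t)\le2d+1\}$. If $\hat T+2W$ is not positive definite, set $\hat A=\mathbb R$.
3. Report $C_i^0\cap\hat A$, where $C^0$ is any $0$-valid procedure at $\alpha-1/K$, such as the usual intervals.

The matrix $\hat T$ is Toeplitz and additive over studies. Forming and inverting $\hat T+2W$ takes $O(Kd+d^3)$ operations.

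**Theorem 6.** The reported sets are $s$-valid at $\alpha$. Moreover, at every $\boldsymbol\theta$, the following holds with probability at least $1-1/K$. For all $t\in\hat A$ and all $F(t)=\sum_{|j|\le d}c_je^{\mathrm ij\omega t}$,
$$s|F(t)|^2\le(2d+1)\Big\{\sum_k|F(\theta_k)|^2+3(2d+1)\,b\,e^{2d^2\omega^2}\sup|F|^2\Big\}.\tag{4}$$

The choice $d=\lceil\ell\rceil$, $\omega=(\log K)^{-1/2}$ does not depend on $G$. It is the screen used to prove the upper bounds in Theorem 3(iii) and (iv).

## 6. Concluding Remarks and Further Discussions

Under a rank condition, individually valid fusion reduces, up to the losses in Theorem 2, to a single-study problem on the parameter set $\{m_G\ge s\}$. The other studies help in two ways. They reveal the marginal density, which can be used without any loss of validity. They also rule out parameter values, at the expense of the few individuals who may hold those values. For normal and binomial studies, Theorems 4 and 5 show that the second kind of help depends on cliques.

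Some limitations should be stated. Validity holds at every fixed configuration, but optimality is measured under independent sampling from a population. The model is assumed to be correctly specified and the studies independent. The procedure $\hat C$ searches a large net and has conservative constants, and we report no numerical study. We do not know the smallest possible factor $\lambda$. Our bound on $D$ also grows quickly with the dimension of $\theta$, so high-dimensional parameters need a different analysis.

## Appendix A

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use the following standard facts. The function $h^2$ is convex in each argument and is at most both $\|f-g\|_1$ and $\int(f-g)^2/g$. The total variation distance between products of at most $K$ copies of $f$ and of $g$ is at most $\sqrt K\,h(f,g)$.

### A.1. Condition (R) and Proof of Lemma 1

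For the exponential family, $\theta\mapsto p_\theta$ extends to a bounded holomorphic $L^1$-valued map on a complex neighborhood of $\Theta$. Cover $\Theta$ by finitely many polydiscs whose doubles lie in that neighborhood. On each, a Taylor polynomial of degree $O(\log K)$ has error at most $1/K$. The coefficients span a space of dimension $O(\log^pK)$.

For the normal model, Fourier inversion gives $|\phi^{(j)}|\le j^{j/2}$. On $|x|\le R=\log K$, the Taylor polynomial in $x$ of degree $j-1$ therefore approximates $\phi(x-\theta)$ within $(eR/\sqrt j)^j$, for every $\theta$. Take $j=\lceil e^4R^2\rceil$ and add one dimension for the merged point. In the bivariate case, whitening and taking products gives $D=O(\log^4K)$.

Distance to $\mathcal H$ is a supremum of bounded linear functionals, so every $\bar f_G$ is within $1/K$ of $\mathcal H$. The approximants lie in the ball of radius 2 in $\mathcal H$, which is covered by $(5K)^D$ balls of radius $1/K$. A maximal family of mixtures whose merged densities are more than $4/K$ apart thus serves as $\mathcal N$.

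Put $\zeta=D\log(5K)/K$. For $|u|\le1$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives
$$E\exp\Big\{\frac14\sum_{k\ne i}u(X_k)\Big\}\le\exp\Big\{\frac{K-1}4\int\Big(u+\frac{u^2}4\Big)\bar f\Big\}.$$
By Markov's inequality and a union bound, with probability at least $1-1/K$,
$$Q(f)\le\frac{4\log(K|\mathcal N|^2)}{K-1}\le24\zeta.$$
Choose $g_0\in\mathcal N$ with $\|\bar g_0-\bar f\|_1\le4/K$, and write $g=\hat g_i$. Then $Q(g)\le Q(g_0)\le24\zeta+5/K\le27\zeta$.

Use $u=(\bar g-\bar g_0)/(\bar g+\bar g_0)$ in $Q(g_0)$ and $-u$ in $Q(g)$. Adding gives
$$\frac34\int\frac{(\bar g-\bar g_0)^2}{\bar g+\bar g_0}\le54\zeta.$$
The integral is at least $\bar h^2(g,g_0)$. Hence $\bar h(g,f)\le\sqrt{72\zeta}+2/\sqrt K\le10\sqrt\zeta=r$. ∎

### A.2. Proof of Theorem 1

Fix $\boldsymbol\theta$, and let $G_{\boldsymbol\theta}$ be its empirical distribution. Call $i$ *protected* if some $G'$ satisfies
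$$G'\{\theta_i\}\ge\frac s{(D+1)K},\qquad\|\bar f_{G'}-\bar f_{G_{\boldsymbol\theta}}\|_1\le\frac2K.$$
This property does not depend on the data. An individual whose parameter is shared by at least $s/(D+1)$ studies is protected, with $G'=G_{\boldsymbol\theta}$.

Let $i$ be protected, and let $f$ be the average density of the other studies. Since $\|f-f_{G_{\boldsymbol\theta}}\|_1\le2/K$, we have $\bar h(f_{G'},f)\le2/\sqrt K\le r$. By Lemma 1, $\theta_i\in A(\hat g_i)$ with probability at least $1-1/K$. As $X_i$ is independent of $\hat g_i$, the coverage is at least
$$(1-1/K)(1-\alpha+1/K)\ge1-\alpha.$$

It remains to bound the set $J$ of unprotected individuals, which we may assume nonempty. We use Carathéodory's theorem, as in the discretization of mixtures by Ghosal and van der Vaart (2001). For $j\in J$, choose $e_j\in\mathcal H$ within $1/K$ of $\bar p_{\theta_j}$. There are probability weights $w_j$, at most $D+1$ of them nonzero, such that $|J|^{-1}\sum_Je_j=\sum_Jw_je_j$. The distribution
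$$G'=\frac1K\sum_{k\notin J}\delta_{\theta_k}+\frac{|J|}K\sum_{j\in J}w_j\delta_{\theta_j}$$
satisfies $\|\bar f_{G'}-\bar f_{G_{\boldsymbol\theta}}\|_1\le2/K$. It has an atom of mass at least $|J|/\{(D+1)K\}$ at $\theta_j$ for some $j\in J$. Since that $j$ is unprotected, $|J|<s$. ∎

### A.3. Proof of Theorem 2

(i) Let $C$ be $s$-valid. Define
$$\kappa(y;x)=\frac1K\sum_iE\,\varphi_i(y;X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_K),$$
where the other observations are independent with density $f_G$. Then $\int S_\kappa f_G=L(C,G)$. If $s=0$, this rule has coverage at least $1-\alpha$ at every $t$, which proves the identity for $L_0$ in Section 2.1.

Let $s>0$. Suppose that $G'\{t\}>0$ and $h^2(f_{G'},f_G)\le1/K$. Put
$$G''=(1-\varepsilon^2)G+\varepsilon^2G',\qquad w=G''\{t\}\ge\varepsilon^2G'\{t\}.$$
By convexity, $h^2(f_{G''},f_G)\le\varepsilon^2/K$. At every configuration,
$$\sum_i1\{\theta_i=t\}\,P_{\boldsymbol\theta}(\psi(t)\in C_i)\ge(1-\alpha)\,\#\{i:\theta_i=t\}-s.$$
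Average over independent $\theta_k\sim G''$ and divide by $Kw$. This shows that the analogue of $\kappa$ built from $f_{G''}$ has coverage at least $1-\alpha-s/(Kw)$ at $t$. Replacing $f_{G''}$ by $f_G$ changes that coverage by at most $\varepsilon$. Taking the supremum over $G'$ gives
$$E_t\,\kappa(\psi(t);X)\ge1-\alpha-\varepsilon-\frac{s}{\varepsilon^2m_G(t)}.$$
This proves (i).

(ii) Any density $g$ has $\int_{\mathcal X_0^c}g\le\{\bar h(g,f_G)+K^{-1/2}\}^2$. Therefore
$$h^2(g,f_G)\le3\bar h^2(g,f_G)+3/K.$$
Work on the event of Lemma 1 with $f=f_G$, and write $g=\hat g_i$. Then $h(g,f_G)\le2r$.

If $t\in A(g)$, the corresponding $G'$ has $\bar h(f_{G'},f_G)\le3r$, so $h^2(f_{G'},f_G)\le28r^2$. Mixing $G'$ into $G$ with weight $1/(28Kr^2)$ shows that $m_G(t)\ge s/\lambda$. Thus
$$A(g)\subseteq A^+=\{m_G\ge s/\lambda\}.$$

For every rule, the triangle inequality in $L^2$ gives
$$\Big|\Big(\int S_\kappa g\Big)^{1/2}-\Big(\int S_\kappa f_G\Big)^{1/2}\Big|\le2r|\nu|^{1/2}.$$
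Apply this to $\kappa_g$ and to the rules that are feasible on $A^+$. We obtain
$$\Big(\int S_{\kappa_g}f_G\Big)^{1/2}\le\mathcal L(f_G,A^+,\alpha-1/K)^{1/2}+(4r+K^{-1/2})|\nu|^{1/2}.$$
The complementary event adds at most $|\nu|/K$ to the expected size. Since $2K^{-1/2}\le r$, part (ii) follows.

(iii) Apply (i) with budget $\varepsilon^3s/\lambda$ and error level $\alpha-3\varepsilon$. Combine it with (ii), using $\alpha-\varepsilon\le\alpha-1/K$. ∎

### A.4. Auxiliary Results

The first lemma is the classical duality for the maximal mass at a point (Karlin and Studden 1966). The second is a moment comparison of the kind used by Wu and Yang (2020).

**Lemma A.1.** Let $G$ be a law on a compact interval $I$, and let $t\in I$ and $w>0$. Suppose that $wq(t)\le\int q\,dG$ for every polynomial $q$ of degree at most $n$ that is nonnegative on $I$. Then some law $G'$ on $I$ has the same first $n$ moments as $G$ and $G'\{t\}\ge w$.

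*Proof.* The moment vectors, of orders $0,\dots,n$, of finite positive measures on $I$ form a closed convex cone. Its dual cone consists of the nonnegative polynomials. Hence $G-w\delta_t$ has the moments of some positive measure $\pi$. Take $G'=\pi+w\delta_t$. ∎

**Lemma A.2.** In the normal model, let $G$ and $G'$ be supported in $[-\rho,\rho]$ and $[-M,M]$, respectively, with $\rho\le M$. If their first $n$ moments agree and $n\ge2$ is even, then
$$h^2(f_{G'},f_G)\le4e^{5M^2}(2\rho)^{2n}/n!.$$

*Proof.* Let $\mu$ be the common mean and $\Delta_j=\int(\theta-\mu)^j\,d(G'-G)$. Jensen's inequality gives $f_G(x)\ge e^{-M^2/2}\phi(x-\mu)$. The Hermite expansion then gives
$$h^2(f_{G'},f_G)\le e^{M^2/2}\sum_{j>n}\Delta_j^2/j!.$$
Both laws have $n$th central moment at most $(2\rho)^n$, so $|\Delta_j|\le2(2\rho)^n(2M)^{j-n}$. Sum, using $j!\ge n!\,(j-n)!$. ∎

**Lemma A.3.** In any model, suppose that $q(\theta)=E_\theta u(X)\ge0$ for all $\theta$, with $u$ bounded. For $\eta\in(0,1)$, put
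$$U=\sum_ku(X_k)+\|u\|_\infty\sqrt{K/\eta}.$$
At every configuration, all but at most $s$ individuals satisfy $P\{sq(\theta_i)\le U\}\ge1-\eta$.

*Proof.* By Chebyshev's inequality, $U\ge\sum_kq(\theta_k)$ with probability at least $1-\eta$. At most $s$ indices have $sq(\theta_i)>\sum_kq(\theta_k)$. ∎

We also use the inequalities of Remez and Nikolskii (Borwein and Erdélyi 1995). For a polynomial $q$ of degree at most $n$, an interval $I$, and a set $S\subseteq I$ of positive length,
$$\max_I|q|\le\Big(\frac{4|I|}{|S|}\Big)^n\sup_S|q|,\qquad\max_I|q|\le\frac{(n+1)^2}{|I|}\int_I|q|.\tag{A.1}$$
The second follows by expanding $q$ in Legendre polynomials.

The function $\beta_G(t,\cdot)$ is convex and nonincreasing. Hence
$$\beta_G(t,\alpha)-\beta_G(t,\alpha+2\varepsilon)\le(4\varepsilon/\alpha)\,\beta_G(t,\alpha/2).$$
In the normal and binomial models, $\int\beta_G(t,\alpha/2)\,dt$ is bounded uniformly in $G$. Theorem 2(i) and (2) therefore give
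$$L^*(G,s,\alpha)\ge\int_A\beta_G(t,\alpha)\,dt-C_\alpha\varepsilon\quad\text{for measurable }A\subseteq\{m_G\ge s/\varepsilon^3\}.\tag{A.2}$$

In the normal model with $G$ on $[-B,B]$, the two-sided test gives
$$\beta_G(t,\alpha)\le\Phi(z_{\alpha/2}+B-|t|).\tag{A.3}$$
So there is no gain whenever $\inf_{|t|\le M}m_G(t)/s\to\infty$ for each fixed $M$.

Finally, if $n\sim\tau\ell$ with $\tau>0$, then $n!$ and $(\log K)^n$ are both $K^{\tau+o(1)}$, while $C^n=K^{o(1)}$ for any constant $C>0$.

### A.5. Proof of Theorem 3

(i) Let $G'=(1-w)G+w\delta_t$. Convexity of the chi-squared divergence gives
$$h^2(f_{G'},f_G)\le w^2\int e^{(t-\theta)^2}dG(\theta).$$
Hence $m_G(t)\ge\sqrt K\,e^{-(|t|+B)^2/2}$, and (A.2) and (A.3) apply.

(ii) *Lower bound.* Let $G$ have an atom of mass $\pi$ at $a_1$. For $|v|\le1$ and $w\le\pi/2$, put
$$G'=G+w(\delta_{a_1+v}+\delta_{a_1-v}-2\delta_{a_1}).$$
Since $f_G\ge\pi\phi(\cdot-a_1)$,
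$$h^2(f_{G'},f_G)\le4w^2(\cosh v^2-1)/\pi\le4w^2v^4/\pi.$$
Therefore $m_G(a_1+v)\ge\min\{\pi K/2,\sqrt{\pi K}/(2v^2)\}$.

Take $\varepsilon=(1-\alpha)/4$ and a small $c>0$. For $\sqrt K\le s\le cK$, the set $\{m_G\ge s/\varepsilon^3\}$ contains the interval of radius $cK^{1/4}s^{-1/2}\le1$ about $a_1$. On that interval, $\beta_G(t,\alpha+2\varepsilon)\ge\pi\Phi(z_{\alpha+2\varepsilon}-1)$. Now apply Theorem 2(i).

*Upper bound.* Let the atoms be $a_1,\dots,a_J$, and put
$$q(\theta)=\prod_{j\le J}\big(1-e^{-(\theta-a_j)^2/(4J)}\big).$$
This is a constant plus a linear combination of normal densities with variances at least 2. Thus $q(\theta)=E_\theta u(X)$ for a bounded $u$. By Lemma A.3 with $\eta=\alpha/2$, the sets
$$\{t:\ sq(t)\le U,\ |t-X_i|\le z_{\alpha/4}\}$$
are $s$-valid. Since $q(t)\ge c\min\{1,\min_j(t-a_j)^2\}$, their length is at most $C\sqrt{|U|/s}$. Under $G$, $Eu(X_k)=0$, so $E|U|\le C\sqrt K$. This proves the upper bound for all $s>0$.

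(iii) *Lower bound.* Fix $0<c'<c$, and choose $M\ge B$ with $\{V_E\le c'\}\subseteq[-M,M]$. Take an even $n\sim\tau\ell$ with $1<\tau<c/c'$.

Let $q$ have degree at most $n$ and be nonnegative on $[-M,M]$. If $V_E(t)\le c'$, the definition of $V_E$ and (A.1) give
$$q(t)\le e^{nc'}\max_Eq\le C(n+1)^2e^{nc'}\int q\,dG.$$
Lemma A.1 provides a moment-matching $G'$ with mass at least $e^{-(\tau c'+o(1))\ell}$ at $t$. By Lemma A.2, $h^2(f_{G'},f_G)\le K^{-\tau+o(1)}\le1/K$. Thus $m_G/s\to\infty$ uniformly on $\{V_E\le c'\}$. Apply (A.2), and let $\varepsilon\downarrow0$ and $c'\uparrow c$.

*Upper bound.* If $c=\infty$, use $L^*\le L_0(G)$. Otherwise use Theorem 6 with $d=\lceil\ell\rceil$, $\omega=(\log K)^{-1/2}$, and $C^0$ the Neyman–Pearson sets for $G$. This gives
$$L^*\le\int\min\{\beta_G(t,\alpha-1/K),\,P(t\in\hat A)\}\,dt.\tag{A.4}$$

Fix $t$ with $V_E(t)>c$. Choose a polynomial $P$ of degree at most $k$ with $\max_E|P|\le1$ and $c''=k^{-1}\log|P(t)|>c$. Fix $\tau\in(c/c'',1)$ and put
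$$F(\theta)=P\big(\omega^{-1}\sin\omega\theta\big)^{j},\qquad j=\lfloor\tau\ell/(2k)\rfloor.$$
This trigonometric polynomial has degree at most $d$. Since $\omega^{-1}\sin\omega\theta\to\theta$ uniformly on compact sets,
$$\max_EF^2\le e^{o(\ell)},\qquad F(t)^2=e^{(\tau c''+o(1))\ell},\qquad\sup F^2\le(C\omega^{-k})^{2j}=K^{\tau/2+o(1)}.$$
Also $b\,e^{2d^2\omega^2}=K^{1/2+o(1)}$. The right side of (4) is therefore at most $Ke^{o(\ell)}$, while its left side is $Ke^{(\tau c''-c+o(1))\ell}$. Hence $P(t\in\hat A)\le1/K$ for large $K$. Dominated convergence in (A.4), using (A.3), completes the proof.

(iv) Put $\rho=(\log K)^{-a}$. First let $\gamma>a/(1+2a)$. Take an even $n\sim\tau\ell$ with $1/(1+2a)<\tau<\gamma/a$, and fix $M\ge B$.

Apply (A.1) to one component of the support, which has length of order $\rho$. For $|t|\le M$ and $q\ge0$ on $[-M,M]$ of degree at most $n$,
$$q(t)\le C(n+1)^2(C/\rho)^n\int q\,dG.$$
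Lemma A.1 gives a moment-matching $G'$ with mass at least $K^{-a\tau+o(1)}$ at $t$. By Lemma A.2, $h^2(f_{G'},f_G)\le K^{-(1+2a)\tau+o(1)}\le1/K$. Thus $m_G/s\to\infty$ uniformly on $[-M,M]$, and there is no gain.

Now let $\gamma<a/(1+2a)$. Use (4), with the same $d$ and $\omega$ as in (iii), for
$$F(\theta)=(\omega^{-1}\sin\omega\theta)^j,\qquad2j\sim\ell/(1+2a).$$
Both terms on its right side are at most $K^{1-a/(1+2a)+o(1)}$. For fixed $t\neq0$, its left side is $K^{1-\gamma+o(1)}$. So $P(t\in\hat A)\to0$, and (A.4) tends to zero.

It remains to treat $\hat C$. Here $\lambda=O(\log^5K)$ and $r^2|\nu|=O(K^{-1}\log^4K)$ for the restricted measure. For fixed $\varepsilon$, replacing $s$ by $\varepsilon^3s/\lambda$ does not affect the upper bounds in (i), (iii), and (iv), and it multiplies the bound in (ii) by $O(\sqrt\lambda)$. Apply Theorem 2(iii). In (i), (iii), and (iv), then let $\varepsilon\downarrow0$, using the continuity in $\alpha$ shown in Section A.4. Theorem 1 gives $L(\hat C,G)\ge L^*$. ∎

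### A.6. Proof of Theorem 4

By (A.2) and (A.3), there are $M>B$ and $\varepsilon>0$, depending only on $\alpha$, $B$, and $\eta$, such that the hypothesis forces
$$m_G(t)<K^{1-\gamma}/\varepsilon^3\quad\text{for some }|t|\le M.$$
Let $n$ be the largest even integer not exceeding $2\ell$. For large $K$, Lemma A.2 shows that every law on $[-M,M]$ with the first $n$ moments of $G$ is allowed in (3). No such law can have mass $K^{-\gamma}/\varepsilon^3$ or more at $t$.

By Lemma A.1, some polynomial $q$ of degree at most $n$, nonnegative on $[-M,M]$, therefore satisfies
$$q(t)=1,\qquad\int q\,dG<K^{-\gamma}/\varepsilon^3.$$
Let $S=\{\theta\in[-M,M]:q(\theta)\le K^{-\gamma/2}\}$. It has at most $n+1$ components, and Markov's inequality gives $G(S^c)\le K^{-\gamma/2}/\varepsilon^3$. By the first inequality in (A.1),
$$|S|\le8MK^{-\gamma/(2n)}\le8M(\log K)^{-\gamma/4}.\qquad∎$$

### A.7. Proof of Theorem 5

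(i) Let the atoms be $a_j$. The polynomial $q(\theta)=\prod_j(\theta-a_j)^2$ has degree at most $n$, so it has a bounded unbiased estimator. By Lemma A.3 with $\eta=\alpha$, the sets $\{t\in[0,1]:sq(t)\le U\}$ are $s$-valid. Their length is at most $C\sqrt{|U|/s}$, and $E|U|\le C\sqrt K$.

(ii) A nonzero polynomial of degree at most $n$ that is nonnegative on $[0,1]$ has at most $n/2$ distinct zeros in $(0,1)$. It therefore has positive integral under $G$. By compactness, there is $w>0$ with $\int q\,dG\ge w\max_{[0,1]}q$ for all such $q$.

The density $f_G$ depends only on the first $n$ moments of $G$. Lemma A.1 thus gives $m_G(t)\ge wK$ for every $t$, and (A.2) shows that there is no gain. Finally, $\beta_G(t,\alpha)\ge(1-\alpha)\min_xf_G(x)>0$. ∎

### A.8. Proof of Corollary 1

(i) Here $\lambda=O(\log^9K)$. Fix $\varepsilon<\alpha/4$, and put $s'=\varepsilon^3s/\lambda\ge c\sqrt K\log K$. Apply Lemma A.3 with budget $s'$, $\eta=\varepsilon$, and $q(\xi)=1-e^{-(\xi-\xi_0)^2/4}$.

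Write $X_i=(X_{i1},X_{i2})$. Let $C_i$ be the union, over all $\xi$ with $s'q(\xi)\le U$, of the intervals
$$X_{i1}-\varrho(X_{i2}-\xi)\pm z_{(\alpha-4\varepsilon)/2}\sqrt{1-\varrho^2}.$$
This procedure is $s'$-valid at $\alpha-3\varepsilon$.

Under $G$ and for large $K$, Hoeffding's inequality gives $U\le\sqrt K\log^{2/3}K$ with probability at least $1-1/K$. On that event, the retained values of $\xi$ are within $o(1)$ of $\xi_0$. The complementary event contributes at most $2K^{-1}\log K$ to the restricted length. Apply Theorem 2(iii), and let $\varepsilon\downarrow0$.

(ii) As in the proof of Theorem 3(i), $m_G\ge c\sqrt K$ on each bounded set. By Theorem 2(i), it suffices to bound the size of rules with coverage $1-\alpha-2\varepsilon$ on an arbitrarily large fixed box.

Let $\theta=(\psi,\xi_0)$ lie in the support of $G$, and let $|y-\psi|\le M$. The point $\theta+(y-\psi)(1,\varrho)$ has first coordinate $y$ and Mahalanobis distance $|y-\psi|$ from $\theta$. The Neyman–Pearson lemma gives
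$$E_\theta\,\kappa(y;X)\ge\Phi(z_{\alpha+2\varepsilon}-|y-\psi|).$$
Integrate over $y$ and $G$, then let $M\to\infty$ and $\varepsilon\downarrow0$. ∎

### A.9. Proof of Theorem 6

Put $T=E\hat T=\sum_kv(\theta_k)v(\theta_k)^*$. Apply Hoeffding's inequality to the real and imaginary parts at the $2d$ positive lags. With probability at least $1-8de^{-b^2/(4K)}=1-1/K$,
$$|\hat T_{jl}-T_{jl}|\le b\,e^{(j-l)^2\omega^2/2}\le b\,e^{j^2\omega^2}e^{l^2\omega^2}\quad\text{for all }j,l.$$
On this event, the Cauchy–Schwarz inequality gives $-W\preceq\hat T-T\preceq W$. Hence
$$T+W\preceq\hat T+2W\preceq T+3W.\tag{A.5}$$

The nonrandom numbers $\pi_i=v(\theta_i)^*(T+W)^{-1}v(\theta_i)$ sum to $\mathrm{tr}\{(T+W)^{-1}T\}\le2d+1$. At most $s$ of them therefore satisfy $s\pi_i>2d+1$. For every other $i$, (A.5) implies $\theta_i\in\hat A$, and a union bound gives coverage at least $1-\alpha$.

For (4), write $F(t)=a^*v(t)$. The Cauchy–Schwarz inequality gives
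$$|F(t)|^2\le a^*(\hat T+2W)a\cdot v(t)^*(\hat T+2W)^{-1}v(t).$$
Now use (A.5), the definition of $\hat A$, the identity $a^*Ta=\sum_k|F(\theta_k)|^2$, and Parseval's bound $\|a\|^2\le\sup|F|^2$. ∎

## References

Armstrong, T. B., Kolesár, M., and Plagborg-Møller, M. (2022), "Robust Empirical Bayes Confidence Intervals," *Econometrica*, 90, 2567–2602.

Baraud, Y. (2011), "Estimator Selection With Respect to Hellinger-Type Risks," *Probability Theory and Related Fields*, 151, 353–401.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

Borwein, P., and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, New York: Springer.

Capon, J. (1969), "High-Resolution Frequency-Wavenumber Spectrum Analysis," *Proceedings of the IEEE*, 57, 1408–1418.

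Ghosal, S., and van der Vaart, A. W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *The Annals of Statistics*, 29, 1233–1263.

Hall, P., and Horowitz, J. (2013), "A Simple Bootstrap Method for Constructing Nonparametric Confidence Bands for Functions," *The Annals of Statistics*, 41, 1892–1921.

Ignatiadis, N., and Wager, S. (2022), "Confidence Intervals for Nonparametric Empirical Bayes Analysis," *Journal of the American Statistical Association*, 117, 1149–1166.

Karlin, S., and Studden, W. J. (1966), *Tchebycheff Systems*, New York: Interscience.

Kotekal, S., and Gao, C. (2025), "Optimal Estimation of the Null Distribution in Large-Scale Inference," *IEEE Transactions on Information Theory*, 71.

Lasserre, J. B., and Pauwels, E. (2019), "The Empirical Christoffel Function With Applications in Data Analysis," *Advances in Computational Mathematics*, 45, 1439–1468.

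Li, K.-C. (1989), "Honest Confidence Regions for Nonparametric Regression," *The Annals of Statistics*, 17, 1001–1008.

Meng, X., and Li, Y. (2026), "Fundamental Limits of Honest Inference With Heterogeneous Transfer Sources," arXiv no. 2611.14684.

Morris, C. N. (1983), "Parametric Empirical Bayes Inference: Theory and Applications," *Journal of the American Statistical Association*, 78, 47–55.

Nishi, M., and Okui, R. (2026), "Inference Methods for Unit-Specific Coefficients in Panel Data Models With Latent Group Structure," arXiv no. 2606.22035.

Pratt, J. W. (1961), "Length of Confidence Intervals," *Journal of the American Statistical Association*, 56, 549–567.

——— (1963), "Shorter Confidence Intervals for the Mean of a Normal Distribution With Known Variance," *The Annals of Mathematical Statistics*, 34, 574–586.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge: Cambridge University Press.

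Shen, J., Liu, R. Y., and Xie, M. (2019), "*i*Fusion: Individualized Fusion Learning," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2019.1672557.

Wu, Y., and Yang, P. (2020), "Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments," *The Annals of Statistics*, 48, 1981–2007.

Xie, Z. (2026), "Nonparametric Empirical Bayes Confidence Intervals," arXiv no. 2605.08551.

Yu, C., and Hoff, P. D. (2018), "Adaptive Multigroup Confidence Intervals With Constant Coverage," *Biometrika*, 105, 319–335.
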